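# A RELAXED BACKWARD GREEDY ALGORITHM FOR SUBSET SELECTION AT EVERY NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backward greedy elimination is known to select the best $r$ columns of a full column rank matrix when the noise is sufficiently small. We give a modified, polynomial-time elimination whose guarantee needs no bound on the noise. Suppose that the columns of $A$ have norm at most 1 and that $\sigma_{\min}[A]\ge\sigma>0$. For every observation, the algorithm selects exactly $r$ columns whose least-squares residual is at most $1/\sigma$ times the optimum. It still finds the true support when the noise norm is below $\sigma/2$ times the smallest nonzero coefficient magnitude. For fixed rational $\sigma<1$, no polynomial-time algorithm attains a smaller residual factor on this class unless P = NP. Full rank can also be dropped. For $0<\nu\le1$, we obtain the factors $(1+\nu)/\sigma$ and $\sigma/(2+\nu)$ when the singular value bound holds only for submatrices with at most $\lceil 12r/(\nu\sigma^2)\rceil$ columns.

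## 1. INTRODUCTION

Call a vector $r$-sparse if it has at most $r$ nonzero entries. Given $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and a tolerance $\epsilon$, *subset selection* asks us to

$$\text{minimize } r\ \text{ such that some $r$-sparse $x$ has }\ \|Ax-y\|\le\epsilon, \tag{1}$$

where the norm is Euclidean. This problem is NP-hard [3]. In its fixed-size form, one seeks a set $\Xi$ of $r$ columns, $1\le r<n$, with the smallest least-squares residual norm $\rho(\Xi)$. We write $\rho_r$ for this minimum and $\rho_n$ for the residual with all columns. In inverse problems the data have the form

$$y=Ax_0+\eta, \tag{2}$$

where $x_0$ has support $\Xi_0$ of size $r$ and smallest nonzero magnitude $\tau$. Rescaling columns does not change $\rho$, so we assume throughout that *every column of $A$ has norm at most 1*.

Harikumar, Couvreur and Bresler [1, Theorem 3], [2] proved that, for $A$ of full column rank, the backward greedy algorithm (BGA) returns $\Xi_0$ whenever $\|\eta\|$ is below some $\delta>0$. Ament and Gomes [4] showed that $\delta=\sigma\tau/2$ suffices, where $\sigma=\sigma_{\min}[A]$. Neither result applies to larger noise, or to observations that are far from every sparse model.

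The familiar guarantees for arbitrary $y$ are of other kinds. Forward selection explains a fraction $1-e^{-\sigma^2}$ of the optimal explained energy [5], but can leave a positive residual when $\rho_r=0$. The algorithm of [6] approaches $\rho_r$ by using $O(r/\sigma^2)$ columns; see [7] for a related conditional lower bound. Keeping the $r$ largest least-squares coefficients gives a residual of at most $(\sigma_{\max}[A]/\sigma)\rho_r$, and its ratio can be of order $\sqrt n$ even when $\sigma^2=1/2$.

We show that a modified backward elimination satisfies

$$\rho(\Xi_s)\le\rho_r/\sigma\quad\text{for every } y,$$

where $\Xi_s$ consists of exactly $r$ columns. It also retains both conclusions of [1, Theorem 3], with the $\delta$ of [4]. An iterative screening step extends these results, with an arbitrarily small loss, to matrices of which only moderately large column subsets are well conditioned. Finally, we prove that the factor $1/\sigma$ is best possible unless P = NP. Our guarantees concern the modified algorithm, and we claim nothing new for the unmodified BGA.

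The closest work in method is that of Yi and Li [8], who solve a relaxation based on the $k$-support norm and then sparsify by redistributing coefficients. They treat the ridge objective, which contains a multiple of $\|x\|^2$ and so does not vanish with the noise. Our penalty comes from [9, 10], and our elimination step is a greedy version of the sampling step of [11, 12]. The main new ingredients are Lemma 2, which yields the exact constant with no extra column, and the proof that elimination preserves the true support.

## 2. RELAXATION AND ITERATIVE ALGORITHM

For an integer $k\ge1$, define

$$\Psi_k(x)=\min\Big\{\sum_i\Big(\frac{x_i^2}{z_i}-x_i^2\Big):\ z\in[0,1]^n,\ \sum_i z_i\le k\Big\}, \tag{3}$$

with $0/0=0$ and $x_i^2/0=\infty$ for $x_i\neq 0$. This penalty is nonnegative and vanishes on $k$-sparse vectors. The function $\|x\|^2+\Psi_k(x)$ is the squared $k$-support norm [9]. It is convex because $x_i^2/z_i$ is jointly convex. Moreover,

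$$\Psi_\ell(x)\le\frac k\ell\,\Psi_k(x)\quad(\ell\ge k),\qquad \Psi_{k+r}(v-x)\le\Psi_k(x)\quad(v\ r\text{-sparse}). \tag{4}$$

For the first inequality, replace $z_i$ by $\min(1,\ell z_i/k)$. For the second, set $z_i=1$ on the support of $v$.

If $x$ has more than $k$ nonzero entries, its *level* $\theta=\theta_k(x)$ is the unique positive solution of

$$\sum_i\min(|x_i|,\theta)=k\theta. \tag{5}$$

Levels decrease as $k$ increases. The numbers $z_i=\min(1,|x_i|/\theta)$ sum to $k$ and minimize $x_i^2/z_i+\theta^2z_i$ over $[0,1]$, so they attain (3). Hence

$$\Psi_k(x)=\sum_i|x_i|(\theta-|x_i|)_+=\max_{\vartheta\ge0}\Big\{(n-k)\vartheta^2-\sum_i(\vartheta-|x_i|)_+^2\Big\}. \tag{6}$$

Differentiating in $\vartheta$ and using (5) verifies the second equality and shows that $\theta$ is the only maximizer. By the envelope theorem,

$$\partial\Psi_k/\partial x_i=2\operatorname{sgn}(x_i)(\theta-|x_i|)_+\qquad\text{if }x_i\ne0. \tag{7}$$

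For $Q\succeq0$, write $\|v\|_Q^2=v^TQv$. We will use the standard fact that, if $x$ minimizes a function $H$ and $H-\|\cdot\|_Q^2$ is convex, then

$$H(\xi)\ge H(x)+\|\xi-x\|_Q^2\qquad\text{for all }\xi. \tag{8}$$

Finally, let $\lambda=\sigma^2\in(0,1]$, where $\sigma$ is the singular value bound assumed in each theorem. Define the relaxed cost

$$J(x)=\|y-Ax\|^2+\lambda\Psi_r(x).$$

An optimal $r$-sparse vector $x^*$ has $J(x^*)=\rho_r^2$.

### 2.1. Elimination with Redistribution

Let $u$ have exactly $k+1$ nonzero entries, and let $\theta=\theta_k(u)$. Put $p_i=(1-|u_i|/\theta)_+$ on the support of $u$, and $p_i=0$ elsewhere. By (5), $\sum_ip_i=1$. Define the increment $\pi$ by $\pi_i=\theta p_i\operatorname{sgn}(u_i)$. The *candidates* of $u$ are

$$u+\pi-\theta\operatorname{sgn}(u_j)\mathbf 1_j,\qquad p_j>0, \tag{9}$$

where $\mathbf 1_j$ is a standard basis vector. Thus all nonzero magnitudes below $\theta$ are raised to $\theta$, and one of these entries is deleted. *Greedy elimination* for a given criterion repeatedly moves to the candidate that minimizes the criterion.

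**Lemma 1** *Let $x$ have $q$ nonzero entries. Put $u^q=x$ and $\theta_q=0$. For $k=q-1,\dots,1$, let $u^k$ be any candidate of $u^{k+1}$, obtained with level $\theta_k$ and increment $\pi^k$. For $1\le\ell<q$, with sums taken over $\ell\le k<q$, the following hold.*

1. *$\theta_\ell=\theta_\ell(x)$, and each nonzero entry of $u^\ell$ equals $\operatorname{sgn}(x_i)\max(|x_i|,\theta_\ell)$.*
2. *$\|u^k\|^2+\Psi_\ell(u^k)$ is the same for all $k\ge\ell$, and*
$$\|u^\ell\|^2-\|u^{\ell+1}\|^2=\theta_\ell^2-\|\pi^\ell\|^2\ge\theta_\ell\theta_{\ell+1}.$$
3. *$\sum_k(\theta_k^2-\|\pi^k\|^2)=\Psi_\ell(x)$. If $\ell\ge2$, then $\sum_k\theta_k^2\le\Psi_{\ell-1}(x)$.*
4. *If the columns of $B$ have norm at most 1 and the elimination is greedy for $\|f-Bu\|$, then*
$$\|f-Bu^\ell\|^2\le\|f-Bx\|^2+\sum_k\big(\theta_k^2-\|B\pi^k\|^2\big).$$

*Proof.* The step that produces $u^k$ changes only entries of magnitude at most $\theta_k$. It keeps their magnitudes at most $\theta_k$ and preserves the sum of these magnitudes. For every $\theta\ge\theta_k$, it therefore preserves both

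$$\sum_i\min(|u_i|,\theta)\qquad\text{and}\qquad\sum_i|u_i|\max(|u_i|,\theta).$$

The first invariant shows that the levels of index below $k$ do not change. Part 1 follows by induction.

At $\theta=\theta_\ell$, the second invariant equals $\|u^k\|^2+\Psi_\ell(u^k)$. This follows from (6) for $k>\ell$, and from Part 1 for $k=\ell$. With $p$ the weights of the step that produces $u^\ell$, we get

$$\|u^\ell\|^2-\|u^{\ell+1}\|^2=\Psi_\ell(u^{\ell+1})=\theta_\ell\sum_ip_i|u_i^{\ell+1}|=\theta_\ell^2\sum_ip_i(1-p_i).$$

The last expression is $\theta_\ell^2-\|\pi^\ell\|^2$, and the preceding one is at least $\theta_\ell\theta_{\ell+1}$. This proves Part 2.

Summing gives the identity in Part 3. The inequality there follows from $\theta_k^2\le\theta_{k-1}\theta_k\le\theta_{k-1}^2-\|\pi^{k-1}\|^2$.

For Part 4, give the candidates (9) the probabilities $p_j$. Their mean is $u$, so their mean squared criterion is

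$$\|f-Bu\|^2+\theta^2\sum_jp_j\|B\mathbf 1_j\|^2-\|B\pi\|^2.$$

The greedy choice is no worse than the mean. ∎

### 2.2. Screening and Its Convergence

When $A$ lacks full column rank, $J$ need not be convex. The following algorithm reduces this case to a full rank submatrix. It takes integers $N$ and $T$ as parameters, and each minimization in it is strictly convex.

**Screening Algorithm $\mathbb S$**

1. Set $v^0=0$.
2. For $t=0,\dots,T-1$, let $v^{t+1}=\arg\min_v\{J(v)+2\lambda\|v-v^t\|^2\}$.
3. Apply greedy elimination for $\|y-Au\|$ to $v^T$ until at most $N-r$ nonzero entries remain. Return the resulting vector $u$.

**Theorem 1** *Let $0<\nu\le1$ and $N\ge12r/(\nu\sigma^2)$. Suppose that $\|Av\|\ge\sigma\|v\|$ for all $N$-sparse $v$. Then, for every $y$, the output of Algorithm $\mathbb S$ satisfies*

$$J(u)\le\max\big\{(1+\nu)^2\rho_r^2,\ \ 2(1+\nu^2/100)^{-T}\|y\|^2\big\}.$$

The proof passes from sparse vectors to all vectors, in the manner of [13]. It then shows that nearly stationary points are nearly optimal, an approach used for other penalties in [14].

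*Proof.* Put $\alpha=\nu/10$. Then $N-r-1\ge r/(\alpha\lambda)$, so (4) gives

$$\Psi_{N-r-1}(v)\le\alpha\lambda\Psi_r(v)\le\alpha J(v). \tag{10}$$

We also have

$$\lambda\|w\|^2\le\|Aw\|^2+\Psi_{N-1}(w)\qquad\text{for all }w. \tag{11}$$

This is immediate for $N$-sparse $w$. Otherwise, reduce $w$ to an $N$-sparse $w'$ by greedy elimination for $\|Au\|$. Lemma 1 gives $\|w'\|\ge\|w\|$ and $\|Aw'\|^2\le\|Aw\|^2+\Psi_{N-1}(w)$, and (11) follows.

Consider one iteration $v\to v^+$, and write $J^+=J(v^+)$. By construction, $J^++2\lambda\|v^+-v\|^2\le J(v)$. We claim that

$$J^+\le\frac{J(v)}{1+\alpha^2}\qquad\text{or}\qquad J^+\le\frac{\rho_r^2}{1-7\alpha}. \tag{12}$$

We may assume that $2\lambda\|v^+-v\|^2\le\alpha^2J^+$ and $J^+\ge\rho_r^2$, since otherwise (12) is clear. Let $e=x^*-v^+$. By (11), (4) and (10),

$$\lambda\|e\|^2-\|Ae\|^2\le\alpha J^+.$$

Also $\|Ae\|\le\rho_r+\sqrt{J^+}\le2\sqrt{J^+}$, so $\lambda\|e\|^2\le\frac92J^+$. Apply (8) to the objective of Step 2, with $Q=A^TA+\lambda I$ and $\xi=x^*$. After expanding $\|x^*-v\|^2$, we obtain

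$$\rho_r^2\ge J^++\|Ae\|^2-\lambda\|e\|^2-4\lambda\|e\|\,\|v^+-v\|\ge(1-\alpha-6\alpha)J^+.$$

This proves (12). Since $J(v^t)$ is non-increasing and $J(v^0)=\|y\|^2$,

$$J(v^T)\le\max\{\rho_r^2/(1-7\alpha),\ (1+\alpha^2)^{-T}\|y\|^2\}.$$

By Lemma 1, Step 3 does not increase $\Psi_r$, and it increases the squared residual by at most $\Psi_{N-r-1}(v^T)$. Thus $J(u)\le(1+\alpha)J(v^T)$, by (10). To finish, note that

$$(1+\nu)^2(1-7\alpha)=1+1.3\nu-0.4\nu^2-0.7\nu^3\ge1+\alpha.\qquad∎$$

## 3. THE RELAXED BACKWARD GREEDY ALGORITHM FOR SUBSET SELECTION

Except in Theorem 3, we now assume that $A$ has full column rank, with $\sigma_{\min}[A]\ge\sigma>0$. Let $\hat x$ be the unconstrained least-squares solution, so that

$$\|y-Av\|^2=\rho_n^2+\|A(v-\hat x)\|^2\qquad\text{for all }v.$$

Put $Q=A^TA-\lambda I\succeq0$ and $M=I+Q$, and define

$$F(v)=\|v-\hat x\|_M^2+\Psi_r(v)=\|A(v-\hat x)\|^2+(1-\lambda)\|v-\hat x\|^2+\Psi_r(v).$$

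The function $F-\|\cdot\|_Q^2$ is convex, and hence so is $F$.

### 3.1. The Relaxed Backward Greedy Algorithm (RBGA)

The BGA starts from $\hat x$ and refits by least squares after each deletion. The RBGA starts from a minimizer of $F$ and uses the update (9) until the last deletion.

1. Compute a minimizer $x$ of $F$. If $x$ is $r$-sparse, let $\Xi_s$ be any set of $r$ indices containing its support, and go to Step 4.
2. Apply greedy elimination for $\|y-Au\|$ to $x$ until its support $\Xi$ has $r+1$ elements.
3. Take one ordinary BGA step: set $\Xi_s=\Xi\setminus\{j\}$, where $j$ minimizes $\rho(\Xi\setminus\{j\})$.
4. Return $\Xi_s$ and the least-squares solution $x_s$ supported on it.

### 3.2. Implementation and Computational Cost

Statements about running time assume that $A$, $y$, $\lambda$ and $\nu$ are given as rationals. Steps 2–4 take $O(mn^2)$ arithmetic operations. Step 1 is a convex quadratic program of polynomial size, as we now show.

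Let $S_j(x)$ be the sum of the $j$ largest magnitudes in $x$ for $j<r$, and let $S_r(x)=\|x\|_1$. Then

$$\|x\|^2+\Psi_r(x)=\min\{\|a\|^2:\ a\in\mathbb R^r,\ \ a_1+\dots+a_j\ge S_j(x)\ \text{ for }1\le j\le r\}. \tag{13}$$

Indeed, let $a^*$ list the $r$ largest magnitudes of $u^r$ in decreasing order, or those of $x$ if $x$ is $r$-sparse. By Lemma 1, $a^*$ is feasible and $\|a^*\|^2$ equals the left side. Constraint $j$ is tight if $j=r$ or $a_j^*>a_{j+1}^*$. Summation by parts then gives $(a-a^*)^Ta^*\ge0$ for every feasible $a$, so $a^*$ is optimal.

For $j<r$, we have $S_j(x)=\min_b\{jb+\sum_i(|x_i|-b)_+\}$. The constraints in (13) can therefore be written with $O(nr)$ variables and linear inequalities. Convex quadratic programs with rational data can be solved exactly in polynomial time [15], so the RBGA runs in polynomial time.

The same representation applies to each iteration of Algorithm $\mathbb S$. There, the optimality conditions make $v^{t+1}$ a piecewise affine function of $v^t$, with coefficients of polynomial size in the original data. Encoding lengths thus grow only additively, and $\mathbb S$ runs in time polynomial in $T$ and the input size.

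### 3.3. Guarantees at Every Noise Level

Our main result is Theorem 2. Its second part contains the conclusions of [1, Theorem 3]. Its first part has no hypothesis on $y$.

**Theorem 2** *Let $A$ have full column rank, columns of norm at most 1, and $\sigma_{\min}[A]\ge\sigma>0$. Then the RBGA has the following properties.*

1. *For every $y\in\mathbb R^m$ and $\xi\in\mathbb R^n$,*
$$\rho(\Xi_s)^2-\rho_n^2\le\big(J(\xi)-\rho_n^2\big)/\sigma^2.$$
*In particular, $\rho(\Xi_s)^2\le J(\xi)/\sigma^2$ and $\rho(\Xi_s)\le\rho_r/\sigma$.*
2. *In model (2), if $\|\eta\|<\sigma\tau/2$, then $\Xi_s=\Xi_0$ and $\|x_s-x_0\|\le\|\eta\|/\sigma_{\min}[A_{\Xi_0}]$, where $A_{\Xi_0}$ consists of the columns indexed by $\Xi_0$.*

The largest singular value plays no part in these bounds. For comparison, take the columns $(\mathbf 1_0+\mathbf 1_i)/\sqrt2$ for $1\le i\le2r$ and $\mathbf 1_i$ for $2r<i\le3r$, so that $\sigma^2=1/2$. Let $y$ have coefficient 1 on the first $2r$ columns and 2 on the others. Keeping the $r$ largest coefficients leaves a squared residual of $2r^2+r$. Putting coefficient 2 on the first $r$ columns leaves only $5r$. Thresholding therefore loses a factor of at least $\sqrt{2r/5}$, whereas the RBGA loses at most $\sqrt2$.

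By Lemma 1, elimination can cost more than $\Psi_r(x)$, by up to $\sum_k(\|\pi^k\|^2-\|A\pi^k\|^2)$. The next lemma allows the optimality conditions of $F$ to pay for this excess, whichever candidates are chosen.

**Lemma 2** *In the setting of Lemma 1, let $q>r$, and let $g$ satisfy $g_i=\operatorname{sgn}(x_i)(\theta_r-|x_i|)_+$ on the support of $x$. For $r\le k<q$, put $c_k=(\theta_k^2-\theta_{k+1}^2)^{1/2}/\theta_r$, and let $w=\sum_kc_k\pi^k$. Then $\sum_kc_k^2=1$ and*

$$2g^Tw-\|w\|^2\ge\sum_{k=r}^{q-1}\|\pi^k\|^2.$$

*Proof.* The sum of the $c_k^2$ telescopes to 1. By changing signs and scale, assume that $x\ge0$ and $\theta_r=1$.

If $\pi_i^k>0$, then entry $i$ has survived all earlier steps, and $x_i+\sum_{\ell\ge k}\pi_i^\ell=\theta_k$. Hence $g_i=1-\theta_k+\sum_{\ell\ge k}\pi_i^\ell$. The entries of $\pi^k$ sum to $\theta_k$, so

$$g^T\pi^k=\theta_k(1-\theta_k)+\sum_{\ell\ge k}\langle\pi^k,\pi^\ell\rangle.$$

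It follows that

$$\begin{aligned}2g^Tw-\|w\|^2-\sum_k\|\pi^k\|^2={}&\sum_k\big[2c_k\theta_k(1-\theta_k)-(1-c_k)^2\|\pi^k\|^2\big]\\&+2\sum_{k<\ell}c_k(1-c_\ell)\langle\pi^k,\pi^\ell\rangle.\end{aligned}\tag{14}$$

The second sum on the right is nonnegative. The entries of $\pi^k$ lie in $[0,\theta_k-\theta_{k+1}]$, so

$$\|\pi^k\|^2\le\theta_k(\theta_k-\theta_{k+1})\le c_k^2.$$

Let $\phi(\theta)=\theta^2(1-\theta^2)$. Write $\theta=\theta_k$ and $c=c_k$, so that $0\le c\le\theta\le1$ and

$$\phi(\theta_k)-\phi(\theta_{k+1})=c^2(1-2\theta^2+c^2).$$

Direct expansion gives

$$2c\theta(1-\theta)-c^2(1-c)^2-c^2(1-2\theta^2+c^2)=2c(\theta-c)\big[1-(\theta+c)(1-c)\big].$$

This is nonnegative, because $(\theta+c)(1-c)\le1-c^2$. The first sum on the right of (14) is therefore at least $\phi(\theta_r)-\phi(\theta_q)=\phi(1)-\phi(0)=0$. ∎

*Proof of Theorem 2, Part 1.* Let $x$ be the minimizer from Step 1. Put $d=\hat x-x$, $h=\hat x-\xi$, and

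$$Y=\frac{J(\xi)-\rho_n^2}{\lambda}=\frac{\|Ah\|^2}{\lambda}+\Psi_r(\xi)=F(\xi)+\Big(\frac1\lambda-1\Big)\|h\|_Q^2.$$

By (8),

$$\begin{aligned}Y&\ge F(x)+\|h-d\|_Q^2+(1/\lambda-1)\|h\|_Q^2\\&=F(x)+(1-\lambda)\|d\|_Q^2+\|h-\lambda d\|_Q^2/\lambda\\&\ge\|Ad\|^2+\Psi_r(x)+(1-\lambda)\|d\|_M^2.\end{aligned}\tag{15}$$

If $x$ is $r$-sparse, then $\rho(\Xi_s)^2-\rho_n^2\le\|Ad\|^2\le Y$, as required.

Otherwise, put $g=Md$. Since $x$ minimizes $F$, (7) gives

$$g_i=\operatorname{sgn}(x_i)(\theta_r-|x_i|)_+\qquad\text{whenever }x_i\ne0. \tag{16}$$

For the analysis, continue the greedy elimination of Step 2 to $u^r$, and take $w$ from Lemma 2. All sums below run over $r\le k<q$. Cauchy–Schwarz gives $\|w\|_Q^2\le\sum_k\|\pi^k\|_Q^2$. From $\|d-w\|_M^2\ge0$ and Lemma 2, we get

$$\|d\|_M^2\ge2g^Tw-\|w\|^2-\|w\|_Q^2\ge\sum_k\big(\|\pi^k\|^2-\|\pi^k\|_Q^2\big).$$

Since $0\le1-\lambda\le1$, this implies

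$$(1-\lambda)\|d\|_M^2\ge\sum_k\big((1-\lambda)\|\pi^k\|^2-\|\pi^k\|_Q^2\big)=\sum_k\big(\|\pi^k\|^2-\|A\pi^k\|^2\big).$$

Substituting this and Part 3 of Lemma 1 into (15) yields

$$\|Ad\|^2+\sum_k\big(\theta_k^2-\|A\pi^k\|^2\big)\le Y. \tag{17}$$

The derivation of (17) holds for any choice of candidates. For the greedy choice, Part 4 of Lemma 1 gives $\|y-Au^r\|^2-\rho_n^2\le Y$. The support of $u^r$ is among the sets compared in Step 3, so $\rho(\Xi_s)\le\|y-Au^r\|$. This proves the main inequality. The two consequences follow from $\sigma\le1$ and from taking $\xi=x^*$.

*Part 2.* A set $\Xi\ne\Xi_0$ of $r$ indices misses an index of $\Xi_0$. Hence

$$\rho(\Xi)\ge\sigma\tau-\|\eta\|>\|\eta\|\ge\rho(\Xi_0). \tag{18}$$

It therefore suffices to show that the support of $x$ contains $\Xi_0$ and that Step 2 deletes no index of $\Xi_0$. The error bound then follows from the least-squares formula on $\Xi_0$.

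By changing signs and scale, assume that $x_0\ge0$ and $\tau=1$. Put $h=\hat x-x_0$, $e=x-x_0$ and $\mu=\|e\|_M\ge\|e\|$. We may assume $\mu>0$, since otherwise $x=x_0$. Because $M\preceq A^TA/\lambda$ and $\|Ah\|\le\|\eta\|$, we have $\|h\|_M<1/2$. Thus $2h^TMe<\mu$, and the inequality $F(x)\le F(x_0)$ gives

$$0\le\Psi_r(x)<\mu(1-\mu). \tag{19}$$

So $\mu<1$, and $x_i>0$ for all $i\in\Xi_0$. If $x$ has at most $r+1$ nonzero entries, we are done.

Otherwise, write $\theta=\theta_r$. Step 2 can delete an index $i$ only if $|x_i|<\theta_{r+1}$. Suppose that some $j\in\Xi_0$ has $x_j<\theta_{r+1}$. By Lemma 1 and (19),

$$x_j^2<\theta x_j<\theta\theta_{r+1}\le\Psi_r(x)<\mu(1-\mu)\le1/4.$$

Hence $\mu\ge1-x_j>1/2$, which implies $\mu(1-\mu)\le x_j(1-x_j)$. Using this in the same chain gives

$$1-\theta>x_j. \tag{20}$$

Next, $g=M(h-e)$, so $2g^Te<\mu-2\mu^2$. Therefore

$$\sum_i(e_i^2+2g_ie_i)<\mu(1-\mu)\le x_j(1-x_j). \tag{21}$$

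We now bound this sum from below. For $i\notin\Xi_0$ we have $e_i=x_i$, and (16) gives $e_i^2+2g_ie_i\ge\theta|x_i|$. By (5),

$$\sum_{i\notin\Xi_0}|x_i|\ge r\theta-\sum_{i\in\Xi_0}\min(x_i,\theta)=\sum_{i\in\Xi_0}g_i.$$

The left side of (21) is thus at least $\sum_{i\in\Xi_0}(e_i^2+2g_ie_i+\theta g_i)$. A term with $g_i=0$ is nonnegative. A term with $g_i=\theta-x_i>0$ equals

$$(x_{0,i}-\theta)^2+x_i(\theta-x_i),$$

which is also nonnegative. By (20), the term with $i=j$ is at least

$$(1-\theta)^2+x_j(\theta-x_j)>x_j(1-\theta)+x_j(\theta-x_j)=x_j(1-x_j).$$

This contradicts (21). ∎

A small change of criterion also controls the coefficient error and the number of missed indices at every noise level.

**Corollary 1** *Let $A$ be as in Theorem 2, and let $y$ follow model (2) with arbitrary $\eta$. Reduce a minimizer of $F$ to an $r$-sparse vector $u$ by greedy elimination for $\|A(u-\hat x)\|^2+\|u-\hat x\|^2$. Then*

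$$\|y-Au\|\le\sqrt2\,\rho_r/\sigma,\qquad\|u-x_0\|\le(1+\sqrt2)\|\eta\|/\sigma,$$

*and the support of $u$ misses at most $6\|\eta\|^2/(\sigma\tau)^2$ indices of $\Xi_0$.*

*Proof.* Take $\xi=x^*$, so that $Y=(\rho_r^2-\rho_n^2)/\lambda\le\|\eta\|^2/\lambda$. Besides (17), we have

$$\|d\|^2+\sum_k(\theta_k^2-\|\pi^k\|^2)=\|d\|^2+\Psi_r(x)\le F(x)\le Y.$$

Apply Part 4 of Lemma 1 with $B=2^{-1/2}\begin{bmatrix}A\\ I\end{bmatrix}$ and $f=B\hat x$. It gives $\|A(u-\hat x)\|^2+\|u-\hat x\|^2\le2Y$. Both inequalities follow, using $\|\hat x-x_0\|\le\|\eta\|/\sigma$. Each missed index contributes at least $\tau^2$ to $\|u-x_0\|^2$. ∎

To treat Problem (1), run the RBGA for $r=1,2,\dots$ in turn.

**Corollary 2** *Let $A$ be as in Theorem 2. Suppose that Problem (1) has an optimal solution with $r^*$ nonzero entries, $1\le r^*<n$, the smallest of magnitude $\tau$. For every such $\epsilon$, the first run with $\rho(\Xi_s)\le\epsilon/\sigma$ has $r\le r^*$. If also $\epsilon<\sigma\tau/2$, the first run with $\rho(\Xi_s)\le\epsilon$ solves Problem (1) optimally.*

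*Proof.* Apply Theorem 2 with $r=r^*$, taking the optimal solution as $x_0$. ∎

Screening now removes the full rank hypothesis as well.

**Theorem 3** *Let $A$ be of any shape, with columns of norm at most 1. Let $0<\nu\le1$ and $N=\lceil12r/(\nu\sigma^2)\rceil$, and suppose that $\|Av\|\ge\sigma\|v\|$ for all $N$-sparse $v$. For rational data, Algorithm $\mathbb S$ followed by the RBGA finds, in time polynomial in the input size and $1/\nu$, a set $\Xi_s$ of $r$ columns with*

$$\rho(\Xi_s)\le(1+\nu)\rho_r/\sigma.$$

*In model (2), if $\|\eta\|<\sigma\tau/(2+\nu)$, then $\Xi_s=\Xi_0$.*

*Proof.* By Cramer's rule, every nonzero $\rho(\Xi)^2$ is at least $2^{-L}$, where $L$ is a fixed polynomial in the input size. Choose the least $T$ for which the second term in Theorem 1 is below $\lambda2^{-L}$. Let $u$ be the output of $\mathbb S$. Run the RBGA on the columns in the support of $u$, padded to $r+1$ columns if necessary. This submatrix satisfies the hypothesis of Theorem 2, so $\rho(\Xi_s)^2\le J(u)/\lambda$.

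If $\rho_r>0$, then $J(u)\le(1+\nu)^2\rho_r^2$, which gives the residual bound. Since $u-x_0$ is $N$-sparse, the noise condition gives

$$\sigma\|u-x_0\|\le\|y-Au\|+\|\eta\|\le(2+\nu)\|\eta\|<\sigma\tau.$$

The support of $u$ thus contains $\Xi_0$, and Part 2 of Theorem 2 applies.

If $\rho_r=0$, then $\rho(\Xi_s)^2<2^{-L}$, so $\rho(\Xi_s)=0$. Under the noise condition, (18) forces $\Xi_s=\Xi_0$. That inequality uses the singular value bound only on $2r$-sparse vectors. ∎

### 3.4. Relation to NP-Hardness

Natarajan's theorem [3] rules out efficient exact solution in general, unless P = NP. We now show that Theorem 2 reaches the exact boundary of efficient approximation.

**Theorem 4** *Fix a rational $\sigma\in(0,1)$ and a constant $1\le C<1/\sigma$. Unless P = NP, no polynomial-time algorithm finds $r$ columns with $\rho(\Xi)\le C\rho_r$ on all rational instances whose matrix has columns of norm at most 1 and $\sigma_{\min}[A]\ge\sigma$.*

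We use the following result of Briët, Regev and Saket [16], which builds on [17].

**Lemma 3 ([16])** *For every $\kappa\in(0,1)$ there is an integer $R$ for which the following problem is NP-hard. Given $r$ and a rational subspace $W$ of $(\mathbb R^R)^r$, whose vectors consist of $r$ blocks, distinguish between these two cases.*

- *(Yes) $W$ contains a vector each of whose blocks is a standard basis vector.*
- *(No) Every $w\in W$ has fewer than $\kappa r$ blocks that both have norm at most $1/\kappa$ and contain an entry of magnitude at least $\kappa$.*

In the arXiv numbering of [16], this is Theorem 2.1 combined with the subspace (6) and the decoding in Lemma 3.6. That decoding uses only membership in the subspace and the size of the set (9) defined there. We take its parameters to be $\varepsilon=\kappa$ and $\delta=1/2$. We may assume that $r$ is large, since instances with bounded $r$ can be solved by enumeration.

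*Proof of Theorem 4.* Since $C\sigma<1$, there are positive rationals $\beta,\gamma$ with

$$\sigma^2+\beta^2+\gamma^2\le1,\qquad\sigma^2+\beta^2>C^2\sigma^2.$$

Let $b$ be a large integer and let $\kappa\le\sigma^2$ be small; both are fixed below. Given an instance from Lemma 3, let $\Pi$ be the orthogonal projector onto $W$. Form $\lfloor r/b\rfloor$ disjoint groups $G$ of coordinates, each consisting of $b$ blocks. Define rational $A$ and $y$ by stacking the rows in

$$\|Ax-y\|^2=\sigma^2\|x\|^2+\beta^2\|x-\Pi x\|^2+\gamma^2\sum_G\Big(\sum_{i\in G}x_i-b\Big)^2. \tag{22}$$

The columns of $A$ have norm at most 1, and $\sigma_{\min}[A]\ge\sigma$. In the Yes case, $\rho_r^2\le\sigma^2r$.

In the No case, let $x$ be $r$-sparse. We show that (22) exceeds $C^2\sigma^2r$, so we may assume that it is at most $r$. Then $w=\Pi x$ has $\|w\|^2\le r/\sigma^2$, and at most $\kappa^2r/\sigma^2\le\kappa r$ of its blocks have norm above $1/\kappa$. Hence at most $2\kappa r$ blocks of $w$ contain an entry of magnitude at least $\kappa$.

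Let $U$ be the union of the groups with no such block. The number of these groups lies between $r/b-1-2\kappa r$ and $r/b$. Cauchy–Schwarz, applied to the last term of (22), gives

$$\sum_{i\in U}x_i\ge r-b-2\kappa br-\frac{r}{\gamma\sqrt b}.$$

For $i\in U$, both $|x_i|$ and $|x_i-w_i|$ are at least $(|x_i|-\kappa)_+$. At most $r$ of these last numbers are nonzero, and their sum is at least $\sum_{i\in U}x_i-\kappa r$. A second application of Cauchy–Schwarz gives

$$\|Ax-y\|^2\ge(\sigma^2+\beta^2)\,r\Big(1-\frac br-2\kappa b-\kappa-\frac1{\gamma\sqrt b}\Big)_+^2.$$

Choose first $b$ large and then $\kappa$ small. For all large $r$, the right side exceeds $C^2\sigma^2r$. An algorithm with ratio $C$ would therefore distinguish the two cases. ∎
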